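\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\CR}{\mathcal C_{\mathbb R}}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bV}{\mathbf V}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\be}{\mathbf e}
\newcommand{\bs}{\mathbf s}
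\newcommand{\eps}{\varepsilon}
\newcommand{\rl}{\underline r}
\newcommand{\ru}{\overline r}

\begin{document}

\title{Losing from Additional Capital in a\\ Systemic Optimal Risk Transfer Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In a Systemic Optimal Risk Transfer Equilibrium (SORTE) a total
budget is divided among agents who exchange risk subject to constraints. We
ask whether a larger budget can leave some agents worse off. It can, and for
smooth, strictly concave utilities we give two exact criteria. First, fix the
utilities. The agents of a given group can all lose, for some risks and some
constraints, if and only if an explicit inequality between the extreme values
of the absolute risk aversions holds. For two agents with the same utility,
risk aversion must vary by a factor greater than $7+4\sqrt3$. Second, fix a
linear constraint set in which bounded allocations are dense, on any
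probability space. Nobody ever loses, whatever the utilities and the risks, if
and only if the constraints form a hierarchy of scenario-dependent clusters.
\end{abstract}

\section{Introduction}

We study how the Systemic Optimal Risk Transfer Equilibrium of Biagini, Doldi,
Fouque, Frittelli and Meyer-Brandis \cite{SORTE} responds to an increase of the
capital available to the system.

In that model $N$ \textbf{agents} have utilities $u_1,\dots,u_N$ and a
\textbf{risk vector} $\bX=(X^1,\dots,X^N)$. A central bank provides a
\textbf{budget} $A\in\R$. At the final time agent $n$ receives a random amount
$Y^n$. These amounts add up to $A$ in every scenario, and the
\textbf{allocation} $\bY$ must lie in a convex cone $\cB$ of permitted
exchanges. Each agent optimizes under a pricing measure $Q^n$ and an individual
budget $a^n$. In contrast with B\"uhlmann's equilibrium \cite{Buhlmann}, the
split $A=a^1+\dots+a^N$ is part of the solution, and is chosen to maximize the
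sum of the expected utilities. Write $\bY_A$ for the equilibrium allocation and
\[
U_n(A):=\E\left[u_n(X^n+Y^n_A)\right].
\]
The sum of the $U_n$ increases with $A$. Our question is whether each term
does:
\begin{center}
\emph{can a larger rescue fund hurt some of the institutions that share it?}
\end{center}
In the explicit exponential solutions of \cite{SORTE}, every agent receives a
fixed positive fraction of any additional capital. In general, however,
additional capital changes the agents' demand for the available contracts, and
the terms of trade may move against some of them. We describe the two answers
here and state them precisely in Section \ref{secnotions}. Throughout, the
utilities satisfy the conditions of \cite{SORTE} and are $C^2$ with $u_n''<0$.

\begin{enumerate}
\item \textbf{Which utilities allow losses}

Let $\rl_n$ and $\ru_n$ be the infimum and the supremum of the absolute risk
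aversion $r_n:=-u_n''/u_n'$, and set
\begin{equation}\label{deltatau}
\delta_n:=\left(\sqrt{\ru_n}-\sqrt{\rl_n}\right)^2,\qquad
\tau_n:=\left(\frac1{\sqrt{\rl_n}}-\frac1{\sqrt{\ru_n}}\right)^2 ,
\end{equation}
with $1/0=\infty$ and $1/\infty=0$. Let $L$ be a nonempty proper subset of the
agents. We prove that there are risks and constraints under which all agents in
$L$ lose from the same increase of $A$ if and only if
\begin{equation}\label{threshold}
\sum_{j\notin L}\tau_j\;>\;4\sum_{n\in L}\frac1{\delta_n}.
\end{equation}
When \eqref{threshold} holds, $2N$ scenarios and a single traded security are
enough. When it fails, such a loss is excluded for every constraint cone on
every probability space. For instance, an exponential agent never loses, and
neither does an agent all of whose counterparties are exponential. On the other
hand, if all agents have the same non-exponential utility, a fixed positive
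fraction of a large system can lose.

\item \textbf{Which constraints exclude losses}

The examples of $\cB$ in \cite{SORTE} are fixed clusters of agents and clusters
that depend on the scenario. These constructions can be iterated. A group of
agents contracts on some information and splits into two subgroups in a way
that may depend on that information. Each subgroup contracts internally on
finer information, splits again, and so on. We call the result a \emph{nested
clustering}. Among linear spaces $\cB$ in which bounded allocations are dense,
we prove that nested clusterings are exactly the constraints under which nobody
ever loses. Under them, additional capital does not decrease any agent's wealth
in any scenario. We do not classify nonlinear cones.
\end{enumerate}

\begin{remark}
We compare expected utilities because the individual budgets
$a^n_A=E_{Q^n_A}[Y^n_A]$ do not measure welfare. Suppose that all exchanges are
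permitted, and move a bounded risk $\zeta$ from $X^j$ to $X^n$. Final wealths
and pricing measures do not change, while $a^n_A$ decreases by
$E_{Q^n_A}[\zeta]$. So if $Q^n_A\ne Q^n_{A'}$, the difference $a^n_{A'}-a^n_A$
can be given either sign without affecting anybody.
\end{remark}

\textbf{Review of literature:} Existence and uniqueness of a SORTE are proved
in \cite{SORTE}, and extended to multivariate utilities by Doldi and Frittelli
\cite{mSORTE}. Without constraints, monotonicity of each share in the aggregate
wealth follows from Borch's rule \cite{Borch}. Related work compares other
changes than that of the budget. Biagini et al.\ \cite{fair} prove monotonicity
of risk allocations under changes of the clusters, for exponential utilities.
Doldi, Frittelli and Maggis \cite{DFM} characterize the existence of an
exchange that benefits all agents. Blier-Wong and Lauzier \cite{BL} study the
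entry of new members in pools with transferable utility. The property we
consider is known in fair division as resource monotonicity, see Moulin and
Thomson \cite{MT}. That price changes have welfare effects in incomplete
markets is classical, see Loong and Zeckhauser \cite{LZ}. We know of no earlier
version of either criterion above.

The closest analytical work is by Kramkov and S\^irbu \cite{KS}. For a single
investor, they show that the derivative of the optimal wealth in the initial
capital solves a quadratic problem, and that it may be negative in some
scenarios. Lemma \ref{lemLS} adapts this idea. The expected utility of a single
investor always increases, so our question does not arise there. The constants
in \eqref{deltatau} are those of the Shisha--Mond bound on the difference
between arithmetic and harmonic means \cite{SM}.

On a finite probability space, nested clusterings are flow spaces of
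series-parallel networks. Such networks are known to govern the direction of
electrical currents (Duffin \cite{Duffin}), Braess's paradox (Milchtaich
\cite{Milchtaich}) and the monotonicity of traffic in the demand (Cominetti,
Dose and Scarsini \cite{CDS}). Our second criterion was suggested by
Zaslavsky's count of the bounded regions of an arrangement \cite{Zaslavsky} and
Brylawski's characterization of series-parallel matroids \cite{Brylawski}, from
which its combinatorial part can be derived when $\Omega$ is finite. Our proof
does not use these results.

\section{Notations}\label{secnot}

Let $N\ge2$ and let $(\Omega,\cF,P)$ be a probability space. Events and random
variables are identified modulo null sets. We write $\E$ for the expectation
under $P$ and $\be_1,\dots,\be_N$ for the canonical basis of $\R^N$.
Inequalities between vectors are componentwise. The sum $\Sigma(\bY)$ of the
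components of $\bY$ is called its \emph{total}, and
\[
\CR:=\{\bY\in (L^0)^N\mid \Sigma(\bY)\in\R\}.
\]
Let $v_n(y):=\sup_x\{u_n(x)-xy\}$ and $\phi_n(x):=u_n(0)-u_n(-|x|)$. The Orlicz
heart $M^\Phi$ consists of all $\bY$ with $\E[\phi_n(cY^n)]<\infty$ for all
$c>0$ and all $n$. Its dual is the Orlicz space $L^{\Phi^*}$.

\begin{assumption}\label{ass}\
\begin{enumerate}
\item[(a)] \textbf{Utilities}: $u_n\in C^2(\R)$, $u_n'>0$, $u_n''<0$,
$u_n'(-\infty)=\infty$ and $u_n'(+\infty)=0$.
\item[(b)] \textbf{Integrability}: $\bX\in M^\Phi$. For each $n$ and each
probability $Q\ll P$, if $\E[v_n(\lambda\,\mathrm dQ/\mathrm dP)]$ is finite
for one $\lambda>0$, then it is finite for all $\lambda>0$.
\item[(c)] \textbf{Constraints}: $\cB\subseteq\CR$ is a convex cone, it is
closed in probability, and $\cB+\R^N=\cB$.
\end{enumerate}
\end{assumption}

A \textbf{system} consists of a probability space, utilities, a risk vector and
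a constraint set that satisfy Assumption \ref{ass}. Condition (b) is automatic
when $\Omega$ is finite. Let $\mathcal Q_v$ be the set of probability vectors
$\bQ\ll P$ with densities in $L^{\Phi^*}$ such that
$\sum_n\E[v_n(\mathrm dQ^n/\mathrm dP)]<\infty$ and $\sum_nE_{Q^n}[Y^n]\le0$
for all $\bY\in\cB\cap M^\Phi$ with $\Sigma(\bY)\le0$. Subtracting
$\Sigma(\bY)\be_1$ from $\bY$ gives
\begin{equation}\label{polar}
\sum_nE_{Q^n}[Y^n]\le\Sigma(\bY),\qquad \bY\in\cB\cap M^\Phi,\ \bQ\in\mathcal Q_v,
\end{equation}
with equality if $\cB$ is a linear space. The only result on the SORTE that we
use is the following.

\begin{theorem}[{\cite[Theorems 4.5, 4.12 and 4.17]{SORTE}}]\label{thmsorte}
In every system and for every $A\in\R$, the value
\[
\pi(A):=\sup\Big\{\sum_n\E[u_n(X^n+Y^n)]\ \Big|\ \bY\in\cB\cap M^\Phi,\
\Sigma(\bY)\le A\Big\}
\]
is finite, and
\begin{equation}\label{dual}
\pi(A)=\min_{\lambda>0,\,\bQ\in\mathcal Q_v}\Big\{\lambda A+\lambda\sum_nE_{Q^n}[X^n]
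+\sum_n\E\Big[v_n\Big(\lambda\frac{\mathrm dQ^n}{\mathrm dP}\Big)\Big]\Big\}.
\end{equation}
The minimizer $(\lambda_A,\bQ_A)$ is unique and $\bQ_A\sim P$. The vector
$\bY_A$ defined by
\[
u_n'(X^n+Y_A^n)=\lambda_A\frac{\mathrm dQ^n_A}{\mathrm dP}=:Z^n_A
\]
belongs to $\cB$, has total $A$, and satisfies $\sum_nU_n(A)=\pi(A)$. For all
$\bQ\in\mathcal Q_v$ we have $Y^n_A\in L^1(Q^n)$ and
\begin{equation}\label{budget}
\sum_nE_{Q^n}[Y^n_A]\le A,\quad\text{with equality for }\bQ=\bQ_A .
\end{equation}
With $a^n_A:=E_{Q^n_A}[Y^n_A]$, the triple $(\bY_A,\bQ_A,\mathbf a_A)$ is a
SORTE. It is the only one if $\cB$ is closed under truncation
\cite[Definition 4.13]{SORTE}.
\end{theorem}

By \emph{the} SORTE we always mean this triple. We do not assume closedness
under truncation.

\section{On two notions of Monotonicity}\label{secnotions}

\begin{definition}
A system is \textbf{monotone} if every $U_n$ is nondecreasing. It is
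\textbf{pathwise monotone} if $\bY_A\le\bY_{A'}$ a.s.\ whenever $A<A'$. A set
$L$ of agents \textbf{loses} from $A$ to $A'>A$ if $U_n(A')<U_n(A)$ for all
$n\in L$.
\end{definition}

\subsection{The threshold on risk aversion}

For a random variable $S$, the market in which all agents trade cash and the
security $S$, in zero net supply, is
\[
\cB(S):=\Big\{(b^n+\theta^nS)_{n\le N}\ \Big|\ b,\theta\in\R^N,\
\sum_n\theta^n=0\Big\}.
\]

\begin{theorem}\label{TH1}
Let $u_1,\dots,u_N$ satisfy Assumption \ref{ass} (a) and let $L$ be a nonempty
proper subset of $\{1,\dots,N\}$. The following are equivalent.
\begin{enumerate}
\item In some system with these utilities, $L$ loses from some $A$ to some
$A'>A$.
\item There is a system with these utilities, $|\Omega|=2N$, $\cB=\cB(S)$ and
$\bY_0=\mathbf 0$, in which $L$ loses from $0$ to every sufficiently small
$A'>0$.
\item Inequality \eqref{threshold} holds (in particular, its right hand side is
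finite).
\end{enumerate}
\end{theorem}

\begin{remark}
In item 2, the agents in $L$ are worse off than with no capital and no exchange
at all. Note also that $\delta_n$ and $\tau_n$ do not change when $u_n$ is
multiplied by a positive constant. The threshold is therefore the same for
every fixed choice of welfare weights.
\end{remark}

\subsection{Nested clusterings}

In the next definition $I$ is a group of agents, $F$ is the event on which the
group is formed, and $\cH$ is the information on which its total may depend.
All $\sigma$-algebras consist of sets in $\cF$, and $\cG|_F$ is the trace of
$\cG$ on $F$.

\begin{definition}\label{defnested}
Let $I$ be a nonempty set of agents and let $\cH$ be a $\sigma$-algebra on an
event $F$. If $|I|=1$, the only \textbf{nested clustering of $I$ over
$(F,\cH)$} is $L^0(\cH)$. If $|I|\ge2$, it is any space
\[
\cN=\left\{\bY\in L^0(\cF|_F)^I\ \middle|\ \Sigma(\bY)\in L^0(\cH),\
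\bY|_{F_k}\in\cN_k\times\cN_k'\text{ for all }k\right\},
\]
where
\begin{itemize}
\item $\cG\supseteq\cH$ is a $\sigma$-algebra on $F$ and $(F_k)$ is a finite
$\cG$-measurable partition of $F$;
\item for each $k$, the set $I$ is split into two nonempty sets $I_k,I_k'$, and
$\cN_k,\cN_k'$ are nested clusterings of $I_k,I_k'$ over $(F_k,\cG|_{F_k})$.
\end{itemize}
We call $\cB$ a \textbf{nested clustering} if it is a nested clustering of
$\{1,\dots,N\}$ over $\Omega$ with the trivial $\sigma$-algebra.
\end{definition}

By induction, $\cN$ is a linear space, is closed in probability, and contains
$L^0(\cH)^I$. Hence nested clusterings satisfy Assumption \ref{ass} (c).

\begin{example}
The choice $\cG=\cF$ gives $\CR$. The choice $\cG=\cH$ gives the product of two
nested clusterings, so we obtain the fixed clusters of \cite[Example
3.17]{SORTE}. Making such choices separately on the sets of a finite partition
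gives the scenario-dependent clusters of \cite[Example 4.20]{SORTE}. For a
further example, let three agents contract on $\cG$. On an event $F_1\in\cG$
let agents $1$ and $2$ also contract with each other on finer information, and
on $F_1^c$ let agents $2$ and $3$ do so.
\end{example}

\begin{theorem}\label{TH2}
Fix a probability space and a linear space $\cB$ that satisfies Assumption
\ref{ass} (c) and whose bounded elements are dense in it for convergence in
probability. The following are equivalent.
\begin{enumerate}
\item Every system with constraint set $\cB$ and bounded $\bX$ is monotone.
\item Every system with constraint set $\cB$ is pathwise monotone.
\item $\cB$ is a nested clustering.
\end{enumerate}
\end{theorem}

The density condition holds whenever $\cB$ is closed under truncation, and in
particular whenever $\Omega$ is finite.

\section{Proof of Theorem \ref{TH1} and Theorem \ref{TH2}}

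\subsection{Scheme of the proof}

\begin{enumerate}
\item We price the equilibrium allocation for one budget with the equilibrium
measures for another (Lemma \ref{lemtwo}). This replaces differentiation in
$A$, which need not be possible for a general cone.
\item If \eqref{threshold} fails, two scalar inequalities turn this comparison
into the monotonicity of a fixed combination of the $U_n$, $n\in L$
(Proposition \ref{propsafe}).
\item If \eqref{threshold} holds, we glue $N$ two-point models into a market
with one security (Proposition \ref{propsharp}). This proves Theorem \ref{TH1}.
\item Lemma \ref{lemtwo} also shows that nested clusterings are pathwise
monotone (Proposition \ref{propnested}).
\item Conversely, monotonicity forces $\cB$ to contain many vectors of
indicator functions (Lemmas \ref{lemLS} and \ref{lemselect}). From these we
recover the information on which each pair of agents can contract, and then the
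hierarchy (Proposition \ref{propstructure}).
\end{enumerate}

\subsection{Comparison of two budgets}

\begin{lemma}\label{lemtwo}
In any system, let $A\ne A'$ and $x^n:=Y^n_{A'}-Y^n_A$. Then
\begin{equation}\label{cross}
\sum_n\E[Z^n_Ax^n]\le\lambda_A(A'-A),\qquad
\sum_n\E[Z^n_{A'}x^n]\ge\lambda_{A'}(A'-A).
\end{equation}
The function $A\mapsto\lambda_A$ is strictly decreasing and continuous.
\end{lemma}

\begin{proof}
Both inequalities follow from \eqref{budget}. Subtracting them,
\begin{equation}\label{cross2}
\sum_n\E\left[(Z^n_A-Z^n_{A'})x^n\right]\le(\lambda_A-\lambda_{A'})(A'-A).
\end{equation}
Each integrand is nonnegative, and is positive where $x^n\ne0$. Since
$\sum_nx^n\neq0$, the function $\lambda$ is strictly decreasing.

Let $A'\to A$. The right hand side of \eqref{cross2} tends to $0$. By strict
concavity $x^n\to0$ in probability, so $Z^n_{A'}\to Z^n_A$ in probability.
Fenchel's inequality gives
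$v_n(z)+X^nz\ge\frac12v_n(z)+\frac12u_n(2X^n)$. By \eqref{dual} and the local
boundedness of $\pi$ and $\lambda$, the sum $\sum_n\E[v_n(Z^n_{A'})]$ therefore
stays bounded. Each $v_n$ is bounded below and superlinear, so the $Z^n_{A'}$
are uniformly integrable. Hence $\lambda_{A'}=\E[Z^n_{A'}]\to\lambda_A$.
\end{proof}

\subsection{The threshold}

In Theorem \ref{TH1}, item 2 clearly implies item 1. The next two propositions
give the remaining implications.

\begin{proposition}\label{propsafe}
If \eqref{threshold} fails, then $L$ does not lose in any system.
\end{proposition}

\begin{proof}
Suppose first that $\delta_n=0$ for some $n\in L$. Then $r_n$ is a constant
$\alpha$ and $u_n=c-u_n'/\alpha$ for some $c\in\R$. So
$U_n(A)=c-\lambda_A/\alpha$, which is increasing.

We may thus assume that $\delta_n>0$ for all $n\in L$. Since \eqref{threshold}
fails, $\tau_j<\infty$ for all $j\notin L$. For $n\in L$ set
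\[
w_n:=1+\frac{2\sqrt{\rl_n\ru_n}}{\delta_n}\quad\text{if }\delta_n<\infty,
\qquad w_n:=1\quad\text{if }\delta_n=\infty .
\]
We prove that $W:=\sum_{n\in L}w_nU_n$ is nondecreasing.

\textbf{STEP 1.} Let $A<A'$, write $E_j$ for the expectation under $Q^j_{A'}$,
and put
\[
\eps:=\frac{\lambda_A}{\lambda_{A'}}-1>0,\qquad x^j:=Y^j_{A'}-Y^j_A,\qquad
y^j:=\frac{Z^j_A}{Z^j_{A'}}-1 .
\]
The variables $x^j$, $y^j$ and $x^jy^j$ are $Q^j_{A'}$-integrable, and
$E_j[y^j]=\eps$. Dividing \eqref{cross} by $\lambda_{A'}$ gives
\[
\sum_jE_j[(1+y^j)x^j]\le(1+\eps)(A'-A)\le(1+\eps)\sum_jE_j[x^j],
\]
and therefore
\begin{equation}\label{key}
\sum_jE_j\left[(\eps-y^j)x^j\right]\ge0 .
\end{equation}

\textbf{STEP 2.} By the mean value theorem for $\ln u_j'$, in each scenario
$y^j=e^{\rho x^j}-1$ for some value $\rho$ of $r_j$. Assume that $\eps$ is
small enough for Lemma \ref{lemscalar}, and take expectations in that lemma,
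using $E_j[y^j]=\eps$. With a constant $C$ that depends only on the utilities,
\begin{align*}
E_j[(\eps-y^j)x^j]&\le\frac{\tau_j}4\eps^2+C\eps^3, && j\notin L,\\
E_n[(\eps-y^n)x^n]&\le\eps w_nE_n[x^n]-\frac{\eps^2}{\delta_n}+C\eps^3, && n\in L .
\end{align*}
If $\delta_n=\infty$, the second line holds simply because $x^ny^n\ge0$. Insert
these bounds in \eqref{key}. As \eqref{threshold} fails, the coefficient of
$\eps^2$ is nonpositive, so $\sum_{n\in L}w_nE_n[x^n]\ge-NC\eps^2$. By
concavity, $U_n(A')-U_n(A)\ge\lambda_{A'}E_n[x^n]$. Hence
\begin{equation}\label{almost}
W(A')-W(A)\ge-NC\lambda_{A'}\eps^2 .
\end{equation}

\textbf{STEP 3.} Let $A_0<A_1$. By Lemma \ref{lemtwo} we can divide $[A_0,A_1]$
into $m$ intervals, each with
$\eps=(\lambda_{A_0}/\lambda_{A_1})^{1/m}-1=O(1/m)$. Summing \eqref{almost} and
letting $m\to\infty$ gives $W(A_1)\ge W(A_0)$.
\end{proof}

\begin{proposition}\label{propsharp}
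If \eqref{threshold} holds, then item 2 of Theorem \ref{TH1} holds.
\end{proposition}

\begin{proof}
Choose wealth levels $x_j^+,x_j^-$ such that \eqref{threshold} still holds for
the numbers $\delta_j',\tau_j'$ obtained from \eqref{deltatau} with only the
two values $r_j(x_j^\pm)$. Let $\Omega$ be the union of the sets
$\Omega_j:=\{(j,+),(j,-)\}$. Put $\rho(j,\pm):=r_j(x_j^\pm)$ and
$\mu_j:=\sqrt{\rho(j,+)\rho(j,-)}$.

\textbf{STEP 1 (Two-point models).} We construct a strictly positive
probability $p_j$ on $\Omega_j$, with expectation $E_j$, and a nonconstant
function $\xi_j$ on $\Omega_j$, such that
\begin{equation}\label{xi}
E_j[\xi_j]=1\ \ \forall j,\qquad E_n[\xi_n/\rho]<0\ \ \forall n\in L,\qquad
\Gamma:=\sum_jE_j\left[\frac{\xi_j(1-\xi_j)}\rho\right]=0 .
\end{equation}
For $j\notin L$ take $p_j$ proportional to $\rho^{-1/2}$. Then
$E_j[\rho]=\mu_j$ and $E_j[1/\rho]=\tau_j'+1/\mu_j$. The function
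$\xi_j:=\frac12(1+\rho/\mu_j)$ has mean $1$ and contributes $\tau_j'/4$ to
$\Gamma$.

For $n\in L$ take $p_n$ proportional to $\rho^{1/2}$. Then
$E_n[1/\rho]=1/\mu_n$ and $E_n[\rho]=\delta_n'+\mu_n$. The function
$\xi_n:=(\rho-\mu_n)/\delta_n'$ is nonconstant, has mean $1$, satisfies
$E_n[\xi_n/\rho]=0$, and contributes $-1/\delta_n'$ to $\Gamma$.

With these choices $\Gamma>0$. If some $\xi_j$ is constant, perturb it slightly
so that its mean is still $1$ and $\Gamma$ is still positive. Now replace
$\xi_n$ by $\xi_n+t(\xi_n-1)$ for all $n\in L$. Then
$E_n[\xi_n/\rho]=-t/\mu_n$, and $\Gamma\to-\infty$ as $t\to\infty$. So
\eqref{xi} holds for some $t>0$.

\textbf{STEP 2 (The security).} Define
$S:=(\xi_j-1)/\mathrm{Var}_{p_j}(\xi_j)$ on $\Omega_j$, and let
$\bs:=(1,S)^\top$. Then
\[
E_j[\bs]=(1,0)^\top,\qquad E_j[\xi_j\bs]=(1,1)^\top .
\]
As $S$ is nonconstant on $\Omega_j$, the matrix $K_j^0:=E_j[\rho\,\bs\bs^\top]$
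is positive definite, and $\xi_j/\rho=c_j\cdot\bs$ on $\Omega_j$ for some
$c_j=(b_j,\theta_j)^\top$. We get $b_j=E_j[\xi_j/\rho]$ and
$b_j+\theta_j=E_j[\xi_j^2/\rho]$. With $\sigma:=\sum_jE_j[\xi_j^2/\rho]>0$, it
follows from \eqref{xi} that
\begin{equation}\label{limitsystem}
K^0_jc_j=(1,1)^\top\ \ \forall j,\qquad\sum_jc_j=(\sigma,0)^\top,\qquad
b_n<0\ \ \forall n\in L .
\end{equation}

\textbf{STEP 3 (The risks and the probability).} Set $X^j(j,\pm):=x_j^\pm$, and
$X^j:=R_j$ outside $\Omega_j$. We let all $R_j\to\infty$ along sequences on
which $u_j''(R_j)\to0$. Such sequences exist because
$\int_0^\infty|u_j''|<\infty$. Consider the $2N$ linear equations
\begin{equation}\label{weights}
\sum_{\omega\in\Omega}m(\omega)\,u_j'(X^j(\omega))\,\bs(\omega)=(1,0)^\top,
\qquad j=1,\dots,N,
\end{equation}
for $m\in\R^\Omega$. Since $u_j'(R_j)\to0$, their matrix converges to an
invertible block diagonal matrix. The limit equations have the positive
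solution $m(j,\pm)=p_j(j,\pm)/u_j'(x_j^\pm)$. So \eqref{weights} eventually has
a positive solution $m$, which converges to this one, and
\[
K_j:=-\sum_{\omega\in\Omega}m(\omega)\,u_j''(X^j(\omega))\,
\bs(\omega)\bs(\omega)^\top\longrightarrow K_j^0 .
\]
Take $P:=m/m(\Omega)$ and $\cB:=\cB(S)$.

\textbf{STEP 4 (The loss).} Write $Y^j_A=\gamma_j(A)\cdot\bs$. As $\Omega$ is
finite, $\bY_A$ is the maximizer in the definition of $\pi(A)$. It is
characterized by $\sum_j\gamma_j(A)=(A,0)^\top$ and the condition that
$\E[u_j'(X^j+Y^j_A)\bs]$ does not depend on $j$. By \eqref{weights},
$\bY_0=\mathbf0$. The $K_j$ are positive definite, so the implicit function
theorem gives
\[
\gamma_j'(0)=K_j^{-1}\Big(\sum_iK_i^{-1}\Big)^{-1}(1,0)^\top .
\]
By \eqref{limitsystem} this converges to $c_j/\sigma$. Using \eqref{weights}
again,
\[
m(\Omega)\,U_n'(0)=\gamma_n'(0)\cdot(1,0)^\top\longrightarrow b_n/\sigma<0,
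\qquad n\in L .
\]
It remains to fix the $R_j$ far enough along the chosen sequences.
\end{proof}

\subsection{Nested clusterings are pathwise monotone}

In Theorem \ref{TH2}, item 2 clearly implies item 1. We now show that item 3
implies item 2.

\begin{proposition}\label{propnested}
Every system whose constraint set is a nested clustering is pathwise monotone.
\end{proposition}

\begin{proof}
Let $\cN$ be a nested clustering of $I$ over $(F,\cH)$, let $\bY\in\cN$, and
let $c\in L^0(\cH)$ satisfy $0\le c\le\Sigma(\bY)^+$. We claim that there is
$\bV\in\cN$ with $\mathbf0\le\bV\le\bY^+$ and $\Sigma(\bV)=c$. If $|I|=1$, take
$\bV=c$. Otherwise define on $F_k$
\[
c_k:=c\wedge\Big(\sum_{i\in I_k}Y^i\Big)^+,\qquad
c_k':=c-c_k\le\Big(\sum_{i\in I_k'}Y^i\Big)^+ .
\]
Both are nonnegative and $\cG|_{F_k}$-measurable. Apply the induction
hypothesis to $\cN_k$ and $\cN_k'$, and paste the results. This proves the
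claim.

Let $A<A'$ and $\mathbf x:=\bY_{A'}-\bY_A\in\cB$. The claim gives $\bV\in\cB$
with $\mathbf0\le\bV\le\mathbf x^+$ and total $A'-A$. This vector is bounded,
so \eqref{polar} holds for it with equality. Together with \eqref{cross2}, this
yields
\[
\sum_n\E\left[(Z^n_A-Z^n_{A'})(x^n-V^n)\right]\le0 .
\]
The $n$-th integrand is nonnegative on $\{x^n\ge0\}$ and strictly positive on
$\{x^n<0\}$. Hence $\mathbf x\ge\mathbf0$ a.s.
\end{proof}

\subsection{Monotonicity forces a nested clustering}

In this subsection $\cB$ is as in Theorem \ref{TH2} and satisfies item 1. Let
$M^{\exp}$ be the space of vectors with $\E[e^{c|Y^j|}]<\infty$ for all $c$ and
$j$. Let $\cD$ be the closure in $(L^2)^N$ of
\[
\cD_0:=\{\bY\in\cB\cap M^{\exp}\mid\Sigma(\bY)=1\}.
\]
It is a weakly closed affine space. Its elements lie in $\cB$ and have total
$1$.

\begin{lemma}\label{lemLS}
Let $h^1,\dots,h^N$ be strictly positive simple random variables. The minimizer
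$\bV_h$ of $q(\bV):=\frac12\sum_j\E[h^j(V^j)^2]$ over $\cD$ is nonnegative.
\end{lemma}

\begin{proof}
Suppose that $P(V_h^n<0)>0$ for some $n$. We construct a system in which agent
$n$ loses.

\textbf{STEP 1 (The system).} Take a finite partition on whose cells all $h^j$
and $1_{\{V_h^n<0\}}$ are constant. Choose $Z>0$, constant on each cell and
with different values on different cells, such that $\E[ZV^n_h]<0$. Put
$X^j:=-\ln Z$ for all $j$. Choose $\varphi_j\in C^1(\R)$ with $\varphi_j'>0$,
equal to the identity outside a compact set, and with $\varphi_j(X^j)=X^j$ and
$\varphi_j'(X^j)=h^j/Z$. Let $u_j$ be a primitive of $e^{-\varphi_j}$. Then
\[
u_j'(X^j)=Z,\qquad -u_j''(X^j)=h^j,\qquad M^\Phi=M^{\exp}.
\]
Each $v_j$ is bounded on bounded subsets of $[0,\infty)$, and equals $y\ln y-y$
plus a constant for large $y$. So Assumption \ref{ass} holds.

Define the convex random functions $\Psi_j(y):=u_j(X^j)+Zy-u_j(X^j+y)$, and
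$\Lambda(\bY):=\sum_j\E[\Psi_j(Y^j)]$. There are constants $c,C>0$ with
\begin{equation}\label{Psi}
c(y^-)^2\le\Psi_j(y)\le Cy^2e^{|y|}.
\end{equation}
On vectors with total $A$, the sum of the expected utilities equals a constant
minus $\Lambda$. By Theorem \ref{thmsorte}, $\Lambda(\bY_0)=0$, so
$\bY_0=\mathbf0$, and
\begin{equation}\label{inf}
\Lambda(\bY_A)=\inf_{\bV\in\cD_0}\Lambda(A\bV),\qquad A>0 .
\end{equation}
If $\Sigma(\bY)=A>0$, then $|Y^j|\le A+\sum_i(Y^i)^-$. Hence, for a constant
$C'$,
\begin{equation}\label{coercive}
\|\bY\|_2^2\le C'\left(A^2+\Lambda(\bY)\right).
\end{equation}

\textbf{STEP 2 ($\bY_A/A\in\cD$).} Let $\bY_{(m)}\in A\cD_0$ be a minimizing
sequence in \eqref{inf}. By \eqref{polar} and \eqref{budget},
\begin{multline*}
\sum_j\E\left[u_j(X^j+Y^j_A)+Z_A^j(Y^j_{(m)}-Y^j_A)-u_j(X^j+Y^j_{(m)})\right]\\
\le\pi(A)-\sum_j\E[u_j(X^j+Y^j_{(m)})]\longrightarrow0 .
\end{multline*}
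The integrands are nonnegative, and strict concavity gives $\bY_{(m)}\to\bY_A$
in probability. By \eqref{coercive} the sequence is bounded in $L^2$, so it
converges weakly to $\bY_A$. Thus $\bY_A/A\in\cD$.

\textbf{STEP 3 (The limit $A\downarrow0$).} For $\bV\in\cD_0$, dominated
convergence and \eqref{Psi} give $\Lambda(A\bV)/A^2\to q(\bV)$. By \eqref{inf},
\[
\limsup_{A\downarrow0}\Lambda(\bY_A)/A^2\le q(\bV_h).
\]
By \eqref{coercive}, $\bY_A/A$ converges weakly to some $\bV\in\cD$ along a
sequence $A\downarrow0$. For a bounded vector $\xi$, convexity gives
\[
\Psi_j(Y^j_A)\ge\Psi_j(A\xi^j)+\Psi_j'(A\xi^j)(Y^j_A-A\xi^j).
\]
Here $\Psi_j(A\xi^j)/A^2\to\frac12h^j(\xi^j)^2$ and
$\Psi_j'(A\xi^j)/A\to h^j\xi^j$ uniformly. Therefore
\[
q(\bV_h)\ge\sum_j\E\left[h^j\left(\xi^jV^j-\tfrac12(\xi^j)^2\right)\right].
\]
Letting $\xi\to\bV$ in $L^2$ gives $q(\bV_h)\ge q(\bV)$, so $\bV=\bV_h$. Along
the same sequence, concavity yields
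\[
\frac{U_n(A)-U_n(0)}A\le\E\left[Z\,\frac{Y^n_A}A\right]\longrightarrow
\E[ZV^n_h]<0 .
\]
This contradicts item 1 of Theorem \ref{TH2}.
\end{proof}

Call a measurable partition $H=(H_1,\dots,H_N)$ of $\Omega$, with empty sets
allowed, \textbf{admissible} if $\mathbf1_H:=(1_{H_1},\dots,1_{H_N})\in\cB$.

\begin{lemma}\label{lemselect}
For every bounded $\bY\in\cB$ with $\Sigma(\bY)>0$, there is an admissible
partition with $H_j\subseteq\{Y^j>0\}$ for all $j$.
\end{lemma}

\begin{proof}
\textbf{STEP 1.} We find $\bV\in\cD$ with $\bV\ge\mathbf0$ and $V^j=0$ on
$\{Y^j\le0\}$ for all $j$. We may assume that $\Sigma(\bY)=1$. For $\eta>0$ let
$\bV_\eta$ minimize over $\cD$ the functional
\[
g_\eta(\bV):=\sum_j\E\left[\left(\eta+1_{\{V^jY^j\le0\}}\right)(V^j)^2\right].
\]
In each scenario the integrand is a strongly convex, piecewise quadratic $C^1$
function of $V^j$. The first order condition for $\bV_\eta$ is that of Lemma
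\ref{lemLS} with $h^j=\eta+1_{\{V^j_\eta Y^j\le0\}}$. So $\bV_\eta\ge\mathbf0$,
and its components are at most $1$. Consequently
\[
\sum_j\E\left[(V^j_\eta)^21_{\{Y^j\le0\}}\right]\le g_\eta(\bV_\eta)\le
g_\eta(\bY)=\eta\|\bY\|_2^2 .
\]
Take for $\bV$ a weak limit point as $\eta\downarrow0$.

\textbf{STEP 2.} Fix $i$. Apply STEP 1 to $\bV-t\be_i$ for $0<t<1$, and let
$\widetilde\bV$ be a weak limit point of the resulting vectors as $t\uparrow1$.
Then $\widetilde\bV\in\cD$ is nonnegative, $\widetilde V^j=0$ on $\{V^j=0\}$
for all $j$, and $\widetilde V^i=0$ on $\{V^i<1\}$. On $\{V^j=1\}$ all the
other components vanish, so $\widetilde V^j=1$ there. Thus $\widetilde V^i$ is
an indicator function, and the components of $\bV$ that were already indicator
functions are unchanged. Repeat this for $i=1,\dots,N$.
\end{proof}

\begin{proposition}\label{propstructure}
$\cB$ is a nested clustering.
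\end{proposition}

\begin{proof}
For $i\ne j$ let
\[
\cG_{ij}=\cG_{ji}:=\{F\in\cF\mid1_F(\be_i-\be_j)\in\cB\}.
\]
We say that $\cG_{ij}$ \emph{separates} two events if it contains a set that
includes the first and is disjoint from the second.

\textbf{STEP 1 ($\cG_{ij}$ is a $\sigma$-algebra).} It contains $\Omega$ and is
closed under complements and monotone limits. For $F,G\in\cG_{ij}$ consider
$\be_j+(1_F+1_G-1)(\be_i-\be_j)\in\cB$. Its only positive component is the
$i$-th on $F\cap G$, and the $j$-th elsewhere. Lemma \ref{lemselect} gives
$F\cap G\in\cG_{ij}$.

\textbf{STEP 2 (If $H$ is admissible, $\cG_{ij}$ separates $H_i$ and $H_j$).}
Apply Lemma \ref{lemselect} to $\be_i+\be_j-\mathbf1_H$. The resulting
partition $H'$ satisfies $H_i'\cup H_j'=\Omega$ and
$H_i'\cap H_i=H_j'\cap H_j=\varnothing$. So $H_j'$ belongs to $\cG_{ij}$,
includes $H_i$, and is disjoint from $H_j$.

\textbf{STEP 3 (The family $(\cG_{ij})$ is ultrametric).} We check Definition
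\ref{defultra}. Let $i,j,k$ be distinct. Linearity of $\cB$ gives
$\cG_{ij}\cap\cG_{ik}\subseteq\cG_{jk}$. For $F\in\cG_{ij}$ and $G\in\cG_{ik}$,
apply Lemma \ref{lemselect} to
\[
\be_i+1_F(\be_j-\be_i)+1_G(\be_k-\be_i).
\]
The resulting partition has $H_j\supseteq F\cap G^c$ and
$H_k\supseteq F^c\cap G$. By STEP 2, $\cG_{jk}$ separates these two events.
Replacing $G$ by $G^c$, it also separates $F\cap G$ and $F^c\cap G^c$. With
$p:=P(\,\cdot\mid\cG_{jk})$ we obtain
\[
p(F\cap G^c)\,p(F^c\cap G)=0=p(F\cap G)\,p(F^c\cap G^c).
\]
So, almost surely, at least one of $p(F)$ and $p(G)$ lies in $\{0,1\}$. Let
$D\in\cG_{jk}$ be the essential union of the events $\{0<p(F)<1\}$ over
$F\in\cG_{ij}$. Then $F\cap D^c\in\cG_{jk}$ for all $F\in\cG_{ij}$, and
$G\cap D\in\cG_{jk}$ for all $G\in\cG_{ik}$, as required.

\textbf{STEP 4 (Admissible partitions generate $\cB$).} Let $\bY\in\cB$ be
nonnegative with total $c>0$. Apply Lemma \ref{lemselect} to
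$\bY-\frac c{2N}(1,\dots,1)$. For the resulting $H$, the vector
$\bY-\frac c{2N}\mathbf1_H\in\cB$ is nonnegative and has total
$c(1-\frac1{2N})$. Iterating, we see that $\bY$ is a uniform limit of linear
combinations of vectors $\mathbf1_H$ with $H$ admissible. The $\be_j$ are of
this form, so the same holds for every bounded $\bY\in\cB$.

\textbf{Conclusion.} Let $\cN$ be the nested clustering given by Lemma
\ref{lemtree} for $(\cG_{ij})$ and the trivial $\sigma$-algebra. Since $\cB$ is
linear and closed in probability, item 1 of that lemma gives
$\cN\subseteq\cB$. By item 2 and STEP 2, $\cN$ contains $\mathbf1_H$ for every
admissible $H$. By STEP 4 it contains all bounded elements of $\cB$. These are
dense in $\cB$ and $\cN$ is closed, so $\cN=\cB$.
\end{proof}

This completes the proof of Theorem \ref{TH2}.

\section{Special Cases}

\subsection{Identical utilities}

\begin{corollary}
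Let all agents have the same utility, satisfying Assumption \ref{ass} (a). Let
$\kappa:=\ru/\rl\in[1,\infty]$ and $1\le m<N$. There is a system in which a set
of $m$ agents loses if and only if
\[
\sqrt\kappa+\frac1{\sqrt\kappa}>2+2\sqrt{\frac m{N-m}} .
\]
\end{corollary}

\begin{proof}
For $\kappa<\infty$, inequality \eqref{threshold} reads $(N-m)\tau\delta>4m$,
and $\sqrt{\tau\delta}=\sqrt\kappa-2+1/\sqrt\kappa$. For $\kappa=\infty$, one of
$\tau,\delta$ is infinite and the other is positive, so \eqref{threshold}
holds.
\end{proof}

Thus, for even $N$, half of the agents can lose exactly when
$\kappa>7+4\sqrt3\approx13.93$. For $m=1$, the critical value of $\ln\kappa$ is
asymptotic to $2\sqrt2\,N^{-1/4}$. If $\kappa=\infty$, all agents but one can
lose.

\subsection{Securities markets}

\begin{corollary}
Let $\mathcal M$ be the closure in probability of a linear space of bounded
payoffs that contains the constants, and let $\cB=\mathcal M^N\cap\CR$. Every
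system with constraint set $\cB$ is monotone if and only if
$\mathcal M=L^0(\cG)$ for some $\sigma$-algebra $\cG$.
\end{corollary}

\begin{proof}
Bounded elements are dense in $\cB$: approximate $N-1$ components and adjust
the last one. If $\mathcal M=L^0(\cG)$, then $\cB$ is the nested clustering
that uses $\cG$ at every level. Conversely, assume monotonicity. In the proof
of Proposition \ref{propstructure}, all the $\cG_{ij}$ equal
$\cG:=\{F\mid1_F\in\mathcal M\}$. Clearly $L^0(\cG)\subseteq\mathcal M$, and
item 1 of Lemma \ref{lemtree} gives the reverse inclusion.
\end{proof}

So a securities market is safe for all utilities and risks exactly when every
derivative written on its payoffs is traded as well.

\subsection{A toy Example}

In Proposition \ref{propsharp} the pricing measures of different agents are
almost mutually singular. This serves to reach the exact threshold, and is not
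needed for a loss.

\begin{example}
Let $N=2$, let $P$ be uniform on $\Omega=\{0,1,2\}$, and let $\cB=\cB(S)$ with
$S(\omega)=\omega$. As in Lemma \ref{lemLS}, choose risks and utilities such
that, scenario by scenario,
\begin{gather*}
u_1'(X^1)=u_2'(X^2)=(1,2,7),\\
-u_1''(X^1)=(1,19,1),\qquad-u_2''(X^2)=(19,1,1).
\end{gather*}
At $A=0$ there is no exchange and the two pricing measures coincide. The
derivative of $\bY_A$ at $0$ is
\[
V^1=0.86-0.63\,S,\qquad V^2=0.14+0.63\,S .
\]
Indeed, $V^1+V^2=1$, and $u_1''(X^1)V^1-u_2''(X^2)V^2=1.8\,(1,-2,1)$ is
orthogonal to $1$ and $S$. The marginal utility of agent $2$ falls quickly in
scenario $0$, and that of agent $1$ falls quickly in scenario $1$. New capital
therefore goes mostly to agent $1$ in scenario $0$ and to agent $2$ in scenario
$1$. With only $S$ available, agent $1$ must then pay in scenario $2$, where
money is most valuable. We find $U_1'(0)=-1.48/3$ and $U_2'(0)=11.48/3$.
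\end{example}

\appendix

\section{Appendix}

\subsection{Two scalar inequalities}

\begin{lemma}\label{lemscalar}
Fix one agent and omit the index. There are $\eps_0,C>0$ such that the
following holds for all $\eps\in(0,\eps_0]$, all $x\in\R$, all values $\rho$ of
$r$, and $y:=e^{\rho x}-1$.
\begin{enumerate}
\item If $\tau<\infty$, $\nu:=1/\sqrt{\rl\,\ru}$ and $\ell:=\ln(1+\eps)$, then
\[
(\eps-y)(x-\nu\ell)\le\frac\tau4\eps^2+C\eps^3 .
\]
\item If $0<\delta<\infty$ and $\mu:=\sqrt{\rl\,\ru}$, then
\[
\frac{2\eps}\delta(y-\mu x)-xy\le\frac{\eps^2}\delta+C\eps^3 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
1) Here $\rl>0$. We have $(1-\rho\nu)^2/\rho\le\tau$. If $\ru<\infty$, this
holds because the left hand side is convex in $\rho$ and equals $\tau$ at $\rl$
and $\ru$. If $\ru=\infty$, then $\nu=0$ and $\tau=1/\rl$. In both cases
$\rho\nu$ is bounded. Maximizing over $x$,
\[
(\ell-\rho x)(x-\nu\ell)\le\frac{(1-\rho\nu)^2}{4\rho}\ell^2\le\frac\tau4\eps^2 .
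\]
Moreover, $\eps-y=e^z(\ell-\rho x)$ for some $z$ between $\ell$ and $\rho x$.
The product to be estimated is positive only if $\rho x$ lies between $\ell$
and $\rho\nu\ell$. In that case $e^z=1+O(\eps)$ uniformly.

2) Here $\ru<\infty$, and in the same way $(\rho-\mu)^2/\rho\le\delta$. Put
$k:=2/\delta$, $x=\eps s$ and $y=\eps t$. The left hand side equals $\eps^2T$,
where
\[
T:=(k-s)t-k\mu s .
\]
Since $t$ has the sign of $s$, we have $T\le0$ if $s\ge k$, and also if $s\le0$
and $\mu=0$. If $\mu>0$ and $s\le-2k\mu/\rl$, then
$-t\ge(1-e^{-2k\mu\eps})/\eps\ge k\mu$ for small $\eps$, and again $T\le0$. The
remaining values of $s$ lie in a fixed bounded interval. There
$t=\rho s+O(\eps)$ uniformly, and
\[
T=k(\rho-\mu)s-\rho s^2+O(\eps)\le\frac{k^2(\rho-\mu)^2}{4\rho}+O(\eps)\le
\frac1\delta+O(\eps).\qedhere
\]
\end{proof}

\subsection{Ultrametric families of $\sigma$-algebras}

Let $\cG_{ij}=\cG_{ji}$, for distinct $i,j$ in a finite set $I$, be
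$\sigma$-algebras on an event $F$. For two pairs $\alpha,\beta$, consider the
events $D\subseteq F$ such that $G\cap D\in\cG_\beta$ for all $G\in\cG_\alpha$.
They are closed under countable unions, so there is a largest one modulo null
sets. We denote it by $[\alpha\preceq\beta]$. It belongs to $\cG_\beta$, and
\[
[\alpha\preceq\alpha]=F,\qquad
[\alpha\preceq\beta]\cap[\beta\preceq\gamma]\subseteq[\alpha\preceq\gamma].
\]
Hence almost every scenario defines a preorder $\preceq$ on the pairs. The
event $[\alpha\sim\beta]:=[\alpha\preceq\beta]\cap[\beta\preceq\alpha]$ belongs
to $\cG_\alpha$, because $[\alpha\preceq\beta]\in\cG_\beta$.

\begin{definition}\label{defultra}
The family is \textbf{ultrametric} if, for all distinct $i,j,k\in I$,
\[
\cG_{ij}\cap\cG_{ik}\subseteq\cG_{jk}\qquad\text{and}\qquad
[ij\preceq jk]\cup[ik\preceq jk]=F .
\]
\end{definition}

This property is preserved when we pass to a subset of $I$ and take traces on
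an event that belongs to all the $\cG_{ij}$.

\begin{lemma}\label{lemsplit}
Let the family be ultrametric, let $|I|\ge2$ and $\cG:=\bigcap\cG_{ij}$. There
is a $\cG$-measurable partition $(F_J)$ of $F$, indexed by nonempty proper
subsets $J$ of $I$, such that $\cG_{ij}|_{F_J}=\cG|_{F_J}$ for all $i\notin J$
and $j\in J$.
\end{lemma}

\begin{proof}
Fix a scenario outside a null set and a triangle of agents. Each side has
another side below it. Following these relations we reach a cycle of length two
or three. So two sides are equivalent, and they lie below the third.

Fix $o\in I$. It follows that the pairs $oj$, $j\ne o$, are totally preordered,
and that for distinct $j,k\neq o$
\[
[oj\preceq ok]=[oj\sim ok]\cup[oj\sim jk]\in\cG_{oj}.
\]
So the events $D_j:=\bigcap_{k\ne o}[oj\preceq ok]$ belong to $\cG_{oj}$ and
cover $F$. If $G\in\cG_{oj}$, then $G\cap D_j$ belongs to $\cG_{oj}$ and is
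contained in every $[oj\preceq ok]$. It therefore belongs to every $\cG_{ok}$.
By the first condition in Definition \ref{defultra},
\begin{equation}\label{Dj}
G\cap D_j\in\cG\qquad\text{for all }G\in\cG_{oj}.
\end{equation}
In particular $D_j\in\cG$. For nonempty $J\subseteq I\setminus\{o\}$, let $F_J$
be the event on which exactly the $D_j$ with $j\in J$ occur.

Let $j\in J$ and $i\notin J$. If $i=o$, the assertion follows from \eqref{Dj}.
Otherwise $oj$ is strictly below $oi$ on $F_J$, so $ij\sim oj$ there. For
$G\in\cG_{ij}$, \eqref{Dj} then gives
\[
G\cap F_J=\left(G\cap[ij\preceq oj]\right)\cap D_j\cap F_J\in\cG .\qedhere
\]
\end{proof}

\begin{lemma}\label{lemtree}
Let the family be ultrametric and let $\cH$ be a $\sigma$-algebra on $F$
contained in all the $\cG_{ij}$. There is a nested clustering $\cN$ of $I$ over
$(F,\cH)$ such that:
\begin{enumerate}
\item $\cN\subseteq L^0(\cH)^I+\sum_{i\ne j}L^0(\cG_{ij})(\be_i-\be_j)$;
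\item $(1_{H_i})_{i\in I}\in\cN$ whenever the $H_i\subseteq F$ are disjoint
events, their union belongs to $\cH$, and $\cG_{ij}$ separates $H_i$ and $H_j$
for all $i\ne j$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $|I|$. The case $|I|=1$ is trivial. Otherwise take $\cG$
and $(F_J)$ from Lemma \ref{lemsplit}. Apply the induction hypothesis to $J$
and to $I\setminus J$ over $(F_J,\cG|_{F_J})$, and define $\cN$ from these data
by Definition \ref{defnested}.

1) Let $\bY\in\cN$. Since $F_J\in\cG$, the induction hypothesis shows that
$\bY$ is the sum of an element of $\sum_{i\ne j}L^0(\cG_{ij})(\be_i-\be_j)$ and
a $\cG$-measurable vector $\bV$ with the same total as $\bY$. For any $o\in I$,
\[
\bV=\Sigma(\bY)\be_o+\sum_{j\ne o}V^j(\be_j-\be_o),
\]
which has the required form.

2) Choose $G_{ji}\in\cG_{ij}$ that includes $H_j$ and is disjoint from $H_i$.
By Lemma \ref{lemsplit},
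\[
F_J\cap\bigcup_{j\in J}H_j=F_J\cap\Big(\bigcup_{i\in I}H_i\Big)\cap
\bigcup_{j\in J}\bigcap_{i\notin J}G_{ji}\in\cG .
\]
Taking a difference, $F_J\cap\bigcup_{i\notin J}H_i\in\cG$ as well. So the
induction hypothesis applies to the events $H_i\cap F_J$ in each of the two
subgroups. The total $\sum_i1_{H_i}$ is $\cH$-measurable by assumption.
\end{proof}

\end{document}
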